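# Robust Classification Losses Realize Every Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Vishwanathan, Warmuth and Denchev showed that non-convex margin losses such as the $t$-logistic loss can give a linear classifier two local minima. We show that these losses produce every landscape. Up to a positive factor and an additive constant, the empirical risk approximates any prescribed function, together with its derivatives, on any compact subset of an open half-space bounded by a hyperplane through the origin. For the $t$-logistic loss in dimension at least two, this already happens for linearly separable data with random label noise of any rate in $(0,1/2)$, on every half-space whose boundary contains the separator. For a class of robust losses we find the exact noise rate at which the risk passes from having no strict local minimum to taking every shape. We also show, under mild conditions, that only convex losses avoid multimodality, and that one flipped label can create exponentially many local minima.

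## 1. Introduction

A linear classifier is usually trained on examples $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ by minimizing

$$R(\theta)=\frac1m\sum_{i=1}^m L(\langle z_i,\theta\rangle),\qquad z_i=y_i\mathbf x_i, \tag{1}$$

where $L$ is a loss function of the margin. Convex losses make this problem easy, but random label noise can defeat them (Long and Servedio, 2010). This has motivated non-convex alternatives, among them the $t$-logistic loss (Ding and Vishwanathan, 2010; Ding et al., 2011).

Theorem 10.1 of Ding et al. (2011) describes the price of these alternatives. It states that if $L$ is smooth near $0$, $L'(0)<0$, and

$$L'(u_1)>L'(0),\qquad L'(u_2)>L'(0)\qquad\text{for some }u_1<0<u_2, \tag{2}$$

then some one-dimensional dataset has two local minima.

The closest other results concern single neurons. Sontag and Sussmann (1989) exhibited a spurious local minimum. Auer et al. (1995) obtained $\lfloor m/d\rfloor^d$ local minima using real-valued targets and a bounded error function, and Safran and Shamir (2016) gave an exponential count for the ReLU. These constructions supply many minima, but they do not determine which landscapes occur, and they do not cover the $t$-logistic loss, which is monotone and unbounded. Czarnecki et al. (2019) found arbitrary patterns in low-dimensional sections of the loss surface of a large deep network, using the fact that the network is a universal approximator. On the positive side, non-convex risks can be benign under statistical assumptions on the data (Mei et al., 2018; Montanari and Saeed, 2026).

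We keep the model linear and vary only the data. Our results are the following.

1. **Every landscape occurs** (Theorem 3.3). If (2) holds at $u_1=-\infty$ and $u_2=+\infty$, in the sense of Definition 2.3, then the risks (1) approximate every function on an open half-space, in every dimension. This covers all five losses listed by Ding et al. The positions and indices of all critical points in a compact region, and the order of their values, can be prescribed.
2. **Random label noise suffices** (Theorem 4.2 and Corollary 4.3). Above an explicit noise threshold, the same holds for separable data with randomly flipped labels. At or below the threshold there is no strict local minimum. For the $t$-logistic loss the threshold is zero.
3. **Only convexity prevents multimodality** (Theorem 5.1). For losses bounded below, (2) can be replaced by non-convexity, which is also necessary. If the loss is also bounded on positive margins, the number of local minima is unbounded in every dimension $d\ge2$.
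4. **One label is enough** (Theorem 6.1). For the $t$-logistic loss, flipping one of $O(dN)$ labels can turn a risk with no stationary point into one with $N^d$ local minima.

Section 2 collects definitions and tools. Sections 3 to 6 prove the four results in order, Section 7 discusses their limits, and Section 8 concludes.

## 2. Margin Losses and Their Empirical Risks

### 2.1 Wells and Universality

A dataset is a finite nonempty list of vectors $z_i$, with repetitions allowed. For a continuous loss $\ell$ and a nonempty set $Z\subseteq\mathbb R^d$, let $\mathcal R(\ell,Z)$ be the set of risks (1) with loss $\ell$ and all $z_i\in Z$. For $v\neq0$, put $H_v=\{\theta:\langle v,\theta\rangle>0\}$.

We count local minima in the manner of Auer et al. (1995), so that a plateau is not counted repeatedly.

**Definition 2.1** *A well of a continuous function $R$ is a nonempty bounded open set $U$ with $\inf_U R<\min_{\partial U}R$.*

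Every well contains a local minimizer, and every strict local minimizer lies in a well. A well survives all sufficiently small uniform perturbations of $R$ on its closure.

**Definition 2.2** *A family $\mathcal R$ is $C^k$-universal on an open set $H$ if, for every compact $K\subset H$, every $g\in C^k(H)$ and every $\epsilon>0$, there are $R\in\mathcal R$, $a>0$ and $b\in\mathbb R$ with*

$$\|aR+b-g\|_{C^k(K)}<\epsilon .$$

Here $\|\cdot\|_{C^k(K)}$ is the largest absolute value on $K$ of a partial derivative of order at most $k$.

### 2.2 The Losses

**Definition 2.3** *A loss $L:\mathbb R\to\mathbb R$ is admissible if it is continuous, it is differentiable at $0$ with $L'(0)<0$, and the limits $\gamma_\pm=\lim_{u\to\pm\infty}L(u)/u$ exist, are finite, and both exceed $L'(0)$. It is robust if $L\in C^1$, $L'<0$ everywhere, and $\sup_u|uL'(u)|<\infty$.*

Boundedness of $uL'(u)$ is the robustness criterion of Ding et al. (2011, Lemma 5.2), written for a margin loss. A robust loss is admissible, with $\gamma_\pm=0$. For a robust loss we define

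$$r(u)=L'(u)/L'(-u).$$

For $t>1$, let $\log_t p=(p^{1-t}-1)/(1-t)$. The $t$-logistic loss is $L(u)=-\log p(u)$, where $p=p(u)\in(0,1)$ solves

$$\log_t p-\log_t(1-p)=u .$$

The left side is a smooth bijection from $(0,1)$ to $\mathbb R$ with positive derivative. Hence $L$ is smooth, positive and unbounded, and $p(-u)=1-p(u)$. With $q=1-p$,

$$L'(u)=-\frac1{p(p^{-t}+q^{-t})},\qquad r(u)=\frac qp,\qquad |uL'(u)|=\frac{|p^{1-t}-q^{1-t}|}{(t-1)(p^{1-t}+pq^{-t})}\le\frac1{t-1}.$$

For the inequality, bound the numerator by $p^{1-t}$ if $p\le q$, and by $q^{1-t}\le pq^{-t}$ otherwise. The $t$-logistic loss is therefore robust.

| Name | $L(u)$ | Admissible | Robust | $r(u)$ |
|---|---|---|---|---|
| Sigmoid | $(1+e^u)^{-1}$ | yes | yes | $1$ |
| Probit | $(1-\operatorname{erf}u)/2$ | yes | yes | $1$ |
| Savage | $(1+e^{2u})^{-2}$ | yes | yes | $e^{-2u}$ |
| Tangent | $(2\arctan u-1)^2$ | yes | not monotone | n/a |
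| $t$-logistic | $-\log p(u)$ | yes | yes | $(1-p(u))/p(u)$ |

Table 1: The losses in Table 7 of Ding et al. (2011).

### 2.3 Duality, Projection and Smoothing

Throughout, a *measure* is a finite signed Borel measure with compact support. The first lemma is the duality argument of Cybenko (1989), applied to a cone. Examples cannot have negative weights, so its hypothesis involves an inequality where the usual argument has an equation.

**Lemma 2.4** *Let $K\subset\mathbb R^d$ be compact. Suppose that zero is the only measure $\mu$ on $K$ satisfying*

$$\mu(K)=0,\qquad \int\ell(\langle z,\theta\rangle)\,d\mu(\theta)\ge0\quad\text{for all }z\in Z. \tag{3}$$

*Then the functions $aR+b$, with $R\in\mathcal R(\ell,Z)$, $a>0$ and $b\in\mathbb R$, are dense in $C(K)$.*

**Proof** Rational weights can be realized by repeating examples. The closure of these functions is therefore the closed convex cone generated by $\pm1$ and the functions $\ell(\langle z,\cdot\rangle)$, $z\in Z$. If this cone were proper, the Hahn–Banach and Riesz theorems would give a nonzero measure satisfying (3). ■

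The second lemma is a form of the Cramér–Wold device. Write $\mu_z$ for the image of $\mu$ under $\theta\mapsto\langle z,\theta\rangle$.

**Lemma 2.5** *If $\mu_z=0$ for all $z$ in a nonempty open set, then $\mu=0$.*

**Proof** The Fourier transform of $\mu$ is real analytic and vanishes on that open set. ■

**Lemma 2.6** *Let $\ell\in C^k$ and $Z+\mathbb Rv\subseteq Z$. If $\mathcal R(\ell,Z)$ is $C^0$-universal on $H_v$, then it is $C^k$-universal on $H_v$.*

**Proof** For $y\in\mathbb R^d$, let $A_y\theta=\theta+\langle v,\theta\rangle y$. For small $y$ this map preserves $H_v$. Since $\langle z,A_y\theta\rangle=\langle z+\langle z,y\rangle v,\theta\rangle$, composition with $A_y$ preserves $\mathcal R(\ell,Z)$. Take a smooth probability density $\varphi$ supported in $\{|y|\le\delta\}$, and set

$$Sh(\theta)=\int h(A_y\theta)\varphi(y)\,dy=\langle v,\theta\rangle^{-d}\int h(\xi)\,\varphi\Big(\frac{\xi-\theta}{\langle v,\theta\rangle}\Big)d\xi .$$

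Given $K,g,\epsilon$, choose $\delta$ so small that $\|Sg-g\|_{C^k(K)}<\epsilon/3$ and the compact set $K'=\{A_y\theta:\theta\in K,\ |y|\le\delta\}$ lies in $H_v$. The second formula gives a constant $C$ with $\|Sh\|_{C^k(K)}\le C\sup_{K'}|h|$.

Choose $aR+b$ within $\epsilon/(3C)$ of $g$ on $K'$. Then $\|aSR+b-g\|_{C^k(K)}<2\epsilon/3$. Finally, $y\mapsto R\circ A_y$ is continuous for $\|\cdot\|_{C^k(K)}$. Thus $SR$ is a limit of rational convex combinations of the risks $R\circ A_y$, and each such combination belongs to $\mathcal R(\ell,Z)$. ■

## 3. Universality of the Empirical Risk

We begin with a uniqueness statement for dilates of one function.

**Lemma 3.1** *Let $G$ be continuous on $(0,\infty)$, with finite and distinct limits at $0$ and $\infty$. If a measure $\nu$ on $(0,\infty)$ satisfies $\int G(xs)\,d\nu(s)=0$ for all $x>0$, then $\nu=0$.*

**Proof** Put $g(\tau)=G(e^\tau)$, and let $\sigma$ be the image of $\nu$ under $s\mapsto-\log s$. Then $g$ is bounded and $g*\sigma=0$, so $\hat\sigma\hat g=0$ as tempered distributions.

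Suppose $\sigma\ne0$. The entire function $\hat\sigma$ then has no zero in some punctured interval $0<|\xi|<\delta$, so $\hat g$ vanishes there. Choose a Schwartz function $\psi$ with integral one and with $\hat\psi$ supported in $(-\delta,\delta)$. The Fourier transform of $g*\psi$ is supported in $\{0\}$. Hence $g*\psi$ is a bounded polynomial, that is, a constant. By dominated convergence, however, it has the same two distinct limits as $g$. ■

The next lemma turns the inequality in (3) into an equation. Integrating over all feature scales gives Frullani integrals, and positive and negative examples force opposite signs on the same quantity.

**Lemma 3.2** *Let $\ell$ be admissible, let $\mu$ be a measure on $(0,\infty)$ of total mass zero, and put $F(x)=\int\ell(xs)\,d\mu(s)$.*

*(i) If $F(x)=0$ for all $x>0$, then $\mu=0$.*

*(ii) If $F(x)\ge0$ for all $x\in\mathbb R$, then $\mu=0$.*

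**Proof** Let $G(u)=(\ell(u)-\ell(0))/u$, with $G(0)=\ell'(0)$. This function is continuous and has limits $\gamma_\pm$ at $\pm\infty$. With $d\nu=s\,d\mu$, we have

$$F(x)=xT(x),\qquad T(x)=\int G(xs)\,d\nu(s).$$

Part (i) follows from Lemma 3.1.

In part (ii), $T\ge0$ on $(0,\infty)$ and $T\le0$ on $(-\infty,0)$. By continuity $T(0)=0$. Since $\ell'(0)\ne0$, the total mass of $\nu$ is zero. For $0<\epsilon<X$, it follows that

$$\int_\epsilon^X T(\pm x)\frac{dx}x=\int\!\!\int_{\epsilon s}^{Xs}G(\pm u)\frac{du}u\,d\nu(s)=\int\Big(\int_X^{Xs}-\int_\epsilon^{\epsilon s}\Big)G(\pm u)\frac{du}u\,d\nu(s).$$

Letting $\epsilon\to0$ and $X\to\infty$ gives

$$\int_0^\infty T(\pm x)\frac{dx}x=(\gamma_\pm-\ell'(0))\,J,\qquad J=\int\log s\,d\nu(s). \tag{4}$$

Both coefficients of $J$ are positive. The upper sign gives $J\ge0$, and the lower sign gives $J\le0$. So the integrals in (4) vanish. As $T$ is continuous and nonnegative on $(0,\infty)$, it vanishes there, and part (i) applies. ■

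**Theorem 3.3** *Let $L$ be admissible and of class $C^k$, where $k\ge0$. For every $d\ge1$ and every $v\ne0$, the family $\mathcal R(L,\mathbb R^d)$ is $C^k$-universal on $H_v$.*

**Proof** Let $K\subset H_v$ be compact, and let $\mu$ satisfy (3) with $\ell=L$ and $Z=\mathbb R^d$. The set of $z$ with $\langle z,\theta\rangle>0$ on $K$ is open and contains $v$. For each such $z$, Lemma 3.2(ii) gives $\mu_z=0$. Hence $\mu=0$ by Lemma 2.5. Lemmas 2.4 and 2.6 complete the proof. ■

**Corollary 3.4** *Let $L\in C^2$ be admissible, let $K\subset H_v$ be compact, and let $g\in C^2(H_v)$. Suppose that all critical points of $g$ in $K$ are nondegenerate and interior to $K$. For every $\epsilon>0$, there is a dataset whose risk has critical points in $K$ in one-to-one correspondence with those of $g$. Corresponding points are within distance $\epsilon$ and have Hessians of the same signature. All strict inequalities between critical values are preserved.*

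**Proof** The function $g$ has finitely many critical points in $K$. Surround them by small disjoint balls. By the inverse function theorem, every function sufficiently close to $g$ in $C^2(K)$ has exactly one critical point in each ball, with the same signature and a nearby value. It has no others in $K$, because $|\nabla g|$ is bounded away from zero outside the balls. Apply Theorem 3.3. ■

## 4. Universality under Random Label Noise

Theorem 3.3 allows arbitrary labels. We now impose the noise model of Long and Servedio (2010), which motivated the $t$-logistic loss. Fix $\theta^*\ne0$, and require the clean examples to lie in

$$Z^*=\{z:\langle z,\theta^*\rangle>0\}.$$

If each label is flipped with probability $\eta\in(0,1/2)$, the expected risk is (1) with the loss

$$L_\eta(u)=(1-\eta)L(u)+\eta L(-u).$$

The noisy risks thus form the family $\mathcal R(L_\eta,Z^*)$. For rational $\eta$, each is exactly the empirical risk of a finite dataset. For any $\eta$, repeating the clean examples many times and flipping labels independently gives empirical risks that converge to it almost surely. The convergence holds in $C^k$ on compact sets when $L\in C^k$.

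Put $\rho=\eta/(1-\eta)<1$. If $L$ is robust, then $L_\eta'(0)=(1-2\eta)L'(0)<0$ and $L_\eta'(u)\to0$ as $|u|\to\infty$. In particular, $L_\eta$ is admissible. We need an analogue of Lemma 3.2(ii) for its derivative. The proof is modeled on Landau's classical argument about the abscissa of convergence of a positive integral.

**Lemma 4.1** *Let $L$ be robust, with $\limsup_{u\to\infty}r(u)<\rho$. If a measure $\nu$ on $(0,\infty)$ satisfies $\int L_\eta'(xs)\,d\nu(s)\ge0$ for all $x\in\mathbb R$, then $\nu=0$.*

**Proof** Suppose $\nu\neq0$. Put $f=-L'>0$, $\lambda=-\nu$, and

$$P_\pm(x)=\int f(\pm xs)\,d\lambda(s),\qquad x>0.$$

The hypothesis at $x$ and at $-x$ reads

$$P_+\ge\rho P_-,\qquad P_-\ge\rho P_+ . \tag{5}$$

Thus $P_\pm\ge\rho^2P_\pm$, so $P_\pm\ge0$. By Lemma 3.1, $P_-$ is not identically zero.

For a weight $w\geq 0$, write $I_\pm(w)=\int_0^\infty w(u)f(\pm u)\,du/u$. Choose $\rho'\in(0,\rho)$ and $u_0>0$ such that $f(u)\le\rho'f(-u)$ for $u\ge u_0$. Then

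$$I_+(w)\le\rho'I_-(w)+\|f\|_\infty\int_0^{u_0}w(u)\frac{du}u . \tag{6}$$

For the weights used below, $I_\pm(w)$ are finite and $w(u/s)/w(u)$ is bounded for $s$ in the support of $\lambda$. Fubini's theorem therefore gives

$$\int_0^\infty w(x)P_\pm(x)\frac{dx}x=\int_0^\infty f(\pm u)\Big(\int w(u/s)\,d\lambda(s)\Big)\frac{du}u . \tag{7}$$

*Power weights.* For $\alpha>0$, let $\Phi(\alpha)=I_-(u^\alpha)$ and $M(\alpha)=\int s^{-\alpha}d\lambda(s)$. Robustness makes $\Phi$ finite on $(0,1)$. Let $\beta=\sup\{\alpha:\Phi(\alpha)<\infty\}$.

Whenever $\Phi(\alpha)<\infty$, the right side of (7) for $w=u^\alpha$ is $M(\alpha)I_\pm(u^\alpha)$. Since $P_-$ is continuous, nonnegative and not identically zero, $M(\alpha)>0$. Then (5) gives $I_+(u^\alpha)\ge\rho\Phi(\alpha)$, and (6) gives

$$(\rho-\rho')\Phi(\alpha)\le\|f\|_\infty u_0^\alpha/\alpha . \tag{8}$$

On the other hand, $\Phi(\alpha)\ge(2u_0)^\alpha\int_{2u_0}^{3u_0}f(-u)\,du/u$. So (8) fails for large $\alpha$, and $\beta<\infty$. Letting $\alpha\uparrow\beta$ in (8), Fatou's lemma gives $\Phi(\beta)<\infty$. Consequently $M(\beta)>0$.

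*Passing beyond $\beta$.* Choose $\kappa\in(0,1)$ with $\rho''=\rho(1-\kappa)/(1+\kappa)>\rho'$. Consider

$$w(u)=u^\beta\min(u,X)^\epsilon .$$

The ratio $\min(u/s,X)/\min(u,X)$ lies between $1$ and $1/s$. We can therefore fix $\epsilon>0$, independently of $u$ and $X$, so that

$$\Big|\int w(u/s)\,d\lambda(s)-M(\beta)w(u)\Big|\le\kappa M(\beta)w(u).$$

By (5) and (7), $(1+\kappa)I_+(w)\ge\rho(1-\kappa)I_-(w)$. Now (6) yields

$$(\rho''-\rho')I_-(w)\le\|f\|_\infty u_0^{\beta+\epsilon}/(\beta+\epsilon).$$

As $X\to\infty$, monotone convergence gives $\Phi(\beta+\epsilon)<\infty$. This contradicts the definition of $\beta$. ■

**Theorem 4.2** *Let $L$ be robust and of class $C^k$, where $k\ge1$. Let $d\ge2$ and $0<\eta<1/2$.*

*(a) If $r(u)\ge\rho$ for all $u\in\mathbb R$, then no risk in $\mathcal R(L_\eta,Z^*)$ has a well.*

*(b) If $\limsup_{u\to\infty}r(u)<\rho$, then $\mathcal R(L_\eta,Z^*)$ is $C^k$-universal on $H_v$ for every nonzero $v\perp\theta^*$.*

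**Proof** In case (a), $L_\eta'\le0$, so every risk is nonincreasing in the direction $\theta^*$. From any point of a bounded open set, this direction leads to a boundary point of no greater risk. Hence there is no well.

For (b), write $\ell=L_\eta$. Let $K\subset H_v$ be compact, and let $\mu$ satisfy (3) with $Z=Z^*$. Since $Z^*+\mathbb Rv=Z^*$, Lemmas 2.4 and 2.6 reduce the claim to $\mu=0$.

Let $W$ be the set of $w\perp\theta^*$ with $\langle w,\theta\rangle>0$ on $K$. It contains $v$ and is open in the orthogonal complement of $\theta^*$. Fix $w\in W$, abbreviate $s=\langle w,\theta\rangle$ and $h=\langle\theta^*,\theta\rangle$, and set

$$F(c,x)=\int\ell(ch+xs)\,d\mu(\theta).$$

By (3) and continuity, $F(c,x)\ge0$ for all $c\ge0$ and $x\in\mathbb R$.

*Step 1: the boundary values vanish.* Lemma 3.2(ii), applied to $F(0,\cdot)$, gives $\mu_w=0$. In particular, $F(0,x)=0$ for all $x$.

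*Step 2: the normal derivative vanishes.* By Step 1,

$$0\le\partial_cF(0,x)=\int h\,\ell'(xs)\,d\mu\qquad\text{for all }x.$$

Lemma 4.1 shows that the image of the measure $h\,d\mu$ under $\theta\mapsto s$ is zero. Together, the two steps give

$$\int g(s)\,d\mu=\int h\,g(s)\,d\mu=0\qquad\text{for every }g\in C((0,\infty)). \tag{9}$$

*Step 3: $F$ vanishes for $c\geq0$.* Let $\Lambda'=\ell$, and fix $c\ge0$. Then

$$\int_{-X}^XF(c,x)\,dx=\int\frac{\Lambda(Xs+ch)-\Lambda(-Xs+ch)}s\,d\mu .$$

On $K$, the function $h$ is bounded and $s$ is bounded away from zero. Since $\ell'\to0$ at $\pm\infty$, Taylor's theorem gives

$$\Lambda(\pm Xs+ch)=\Lambda(\pm Xs)+ch\,\ell(\pm Xs)+o(1)$$

uniformly on $K$ as $X\to\infty$. By (9), the first two terms contribute nothing to the integral. Hence $\int_{\mathbb R}F(c,x)\,dx=0$. The integrand is continuous and nonnegative, so it vanishes.

*Step 4: $\mu$ vanishes.* Consider the vectors $z=c\theta^*+w$ with $c>0$, $w\in W$, and $\langle z,\theta\rangle>0$ on $K$. They form a nonempty open subset of $\mathbb R^d$. For each of them, Step 3 gives $\int\ell(x\langle z,\theta\rangle)\,d\mu=0$ for all $x>0$. Lemma 3.2(i) gives $\mu_z=0$, and Lemma 2.5 gives $\mu=0$. ■

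Every parameter outside the line $\mathbb R\theta^*$ belongs to one of the half-spaces in (b). On these half-spaces, the conclusion of Corollary 3.4 holds for noisy risks, with the same proof.

**Corollary 4.3** *In the setting of Theorem 4.2, suppose that $r$ is nonincreasing, with limit $r_\infty$ at $+\infty$. Put*

$$\eta^*=\frac{r_\infty}{1+r_\infty}.$$

*For $\eta\le\eta^*$, no noisy risk has a well. For $\eta^*<\eta<1/2$, the noisy risks are universal as in (b). In particular, $\eta^*=0$ for the Savage loss and for the $t$-logistic loss with any $t>1$, while $\eta^*=1/2$ for the sigmoid and probit losses.*

**Proof** We have $\inf r=r_\infty$, and $\eta\le\eta^*$ is equivalent to $\rho\le r_\infty$. Apply Theorem 4.2 and Table 1. ■

## 5. Multimodality of General Non-convex Losses

We now drop the assumption on the slopes at infinity.

**Theorem 5.1** *Let $L$ be continuous, bounded below, and differentiable at $0$ with $L'(0)<0$.*

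*(a) Some one-dimensional dataset has a risk with two disjoint wells if and only if $L$ is not convex.*

*(b) If $L$ is not convex and is bounded on $[0,\infty)$, then for every $d\ge2$ and every $N$, some dataset in $\mathbb R^d$ has a risk with $N$ disjoint wells.*

**Proof** Let $\mathcal C$ be the closure of the functions $aR+b$, $a>0$, under locally uniform convergence. It is a convex cone. It contains all linear functions, because

$$\frac{L(-\epsilon\langle z,\theta\rangle)-L(0)}{\epsilon|L'(0)|}\to\langle z,\theta\rangle\qquad\text{as }\epsilon\downarrow0 .$$

Any finitely many wells of a function in $\mathcal C$ are also wells of some risk.

(a) Suppose that a convex risk had two disjoint wells. Each would contain a global minimizer. The segment joining these points would consist of minimizers and would meet the boundary of the first well, which is impossible.

Conversely, let $L$ be non-convex. If $L$ is bounded, it is admissible and Theorem 3.3 applies. Suppose it is unbounded. There are $\theta_1<\theta_2<\theta_3$ and $\lambda\in\mathbb R$ such that $L(\theta)+\lambda\theta$ is larger at $\theta_2$ than at both $\theta_1$ and $\theta_3$. This function lies in $\mathcal C$, so some risk has the same property.

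Repeat that dataset often enough that the property survives the addition of the two examples $z=\pm1$, and call the new risk $R$. Since $L$ is bounded below and unbounded above, there are arbitrarily large $T$ with $R(\pm T)>R(\theta_2)$. For large such $T$, the intervals $(-T,\theta_2)$ and $(\theta_2,T)$ are disjoint wells.

(b) We first construct a function that confines one coordinate. For $0<\lambda<|L'(0)|$, the minimizers of $L(s)+\lambda s$ on $[0,\infty)$ form a nonempty compact set $M_\lambda\subset(0,\infty)$. Adding two optimality inequalities shows that $\max M_{\lambda'}\le\min M_\lambda$ when $\lambda<\lambda'$. Hence all but countably many $M_\lambda$ are singletons. Fix $\lambda$ with $M_\lambda=\{s_0\}$, and put $V(s)=L(s)+\lambda s$.

Next we show that $\mathcal C$ is dense among continuous functions on the segment $[0,1]\times\{s_0\}$. We use mollification as in Leshno et al. (1993). If density failed, Lemma 2.4 would give a nonzero measure $\mu$ on $[0,1]$, of total mass zero, with

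$$\int L(x\tau+y)\,d\mu(\tau)\ge0\qquad\text{for all }x,y\in\mathbb R .$$

The same inequality holds for every convolution $\tilde L$ of $L$ with a smooth, compactly supported probability density. By the Weierstrass theorem, $\mu$ has a first nonzero moment $m_j$, where $j\ge1$. Expansion at $x=0$ gives

$$x^jm_j\tilde L^{(j)}(y)/j!+o(|x|^j)\ge0 .$$

If $j=1$, using both signs of $x$ makes every $\tilde L$ constant, and hence $L$ constant. So $j\ge2$ and $m_j\tilde L^{(j)}\ge0$ on $\mathbb R$.

If a smooth function $g$ is bounded on a right half-line and $g^{(i)}\ge0$ on $\mathbb R$ for some $i\ge2$, then $g^{(i-1)}\le0$ on $\mathbb R$. Otherwise $g^{(i-1)}$ would eventually exceed a positive constant, and $g$ would be unbounded. Repeating this observation gives $(-1)^jm_j\tilde L''\ge0$. The sign does not depend on the mollifier, so $L$ is convex or concave. A concave function bounded below on $\mathbb R$ is constant. Both cases are excluded, which proves density.

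Now choose $Q\in\mathcal C$ on $\mathbb R^2$ such that $Q(\cdot,s_0)$ has $N$ disjoint open intervals $I_i\subset(0,1)$ as wells. There are $\tau_i\in I_i$ and $\delta\in(0,s_0)$ with

$$Q(\tau_i,s_0)<Q(\tau,s)\qquad\text{for }\tau\in\partial I_i,\ |s-s_0|\le\delta .$$

On this range $V(s)\ge V(s_0)$, with strict inequality at $s_0\pm\delta$. For large $B$, the function

$$Q(\theta_1,\theta_2)+B\sum_{j=2}^dV(\theta_j)\in\mathcal C$$

therefore has the $N$ disjoint wells $I_i\times(s_0-\delta,s_0+\delta)^{d-1}$. ■

## 6. A Single Flipped Label

The duality arguments do not bound the size of the dataset. For unbounded losses there is also a small explicit example. It borrows the separation of scales and the coordinatewise product from Auer et al. (1995). In place of their boundedness assumption, it uses the fact that one outlier pulls on the parameter at every scale.

**Theorem 6.1** *Let $L$ be robust, bounded below and unbounded above, as the $t$-logistic loss is. There is an integer $n_L$ with the following property. For all $d,N\ge1$, there is a linearly separable dataset of $d(n_LN+1)$ examples whose risk has no stationary point, but has $N^d$ disjoint wells after one label is flipped.*

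**Proof** Let $C=\sup|uL'(u)|$ and $B=L(0)-\inf L$. Choose $n_L$ with $n_L(L(1)-L(2))>C\log2$. Set $T_1=1$. For $j=1,\dots,N$, choose $T_{j+1}>2T_j$ with

$$L(-T_{j+1})-L(-2T_j)>n_LNB .$$

Consider the sum of $n_LN+1$ losses

$$S(\theta)=L(-\theta)+n_L\sum_{j=1}^NL(\theta/T_j).$$

All terms but the first are decreasing, and together they vary by at most $n_LNB$ on $(0,\infty)$. Therefore

$$S(2T_j)-S(T_j)\le C\log2-n_L(L(1)-L(2))<0,\qquad S(T_{j+1})-S(2T_j)>0 .$$

The $N$ intervals $(T_j,T_{j+1})$ are thus wells of $S$, and their products are $N^d$ disjoint wells of $\sum_{i=1}^dS(\theta_i)$.

This sum comes from examples on the coordinate axes. Add $\epsilon e_1$ to each example on the axes $2,\dots,d$. For small $\epsilon>0$, all the wells survive. Every example except $-e_1$ now has a positive first coordinate. Changing the label of that example gives a separable dataset with $\partial R/\partial\theta_1<0$ everywhere, and flipping it back restores the wells. ■

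## 7. Discussion

### 7.1 Sharpness of the Hypotheses

The half-space in Theorems 3.3 and 4.2 cannot be enlarged for the $t$-logistic loss. The function $L(u)+L(-u)=-\log(p(1-p))$ increases with $|u|$. Every risk, noisy or not, therefore satisfies

$$R(c\theta)+R(-c\theta)\ge R(\theta)+R(-\theta)\qquad(c>1).$$

Any open set properly containing $H_v$ contains four distinct points of this form, so universality fails on it.

Condition (2) alone does not imply universality. The loss $u^4+u^3-u$ is bounded below and satisfies (2), with $u_1=-1/2$ and $u_2=1$. Its one-dimensional risks have degree at most four, so the number two in Theorem 5.1(a) is optimal.

Some assumption such as boundedness below is also needed in Theorem 10.1 of Ding et al. (2011). The loss $u^3/3-u$ satisfies (2), but a nonconstant polynomial of degree at most three has at most one local minimum. In their argument the second minimum can escape to infinity. Theorem 5.1(a) gives two finite local minima.

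### 7.2 Probability Estimation and Noise

Suppose that a robust loss estimates class probabilities, in the sense of proper composite losses (Reid and Williamson, 2010). Specifically, suppose there is an increasing map $p$ from $\mathbb R$ onto $(0,1)$ such that $u$ minimizes $p(u)L(\cdot)+(1-p(u))L(-\,\cdot)$. The first-order condition gives $r=(1-p)/p$, so $\eta^*=0$. Every such loss is thus universal at every noise rate in $(0,1/2)$.

At the other extreme, $\eta^*=1/2$ when $L(u)+L(-u)$ is constant. This is the symmetry condition for noise tolerance of Ghosh et al. (2015).

The prescribed minima in Theorem 4.2(b) can also be made poor classifiers. For small $c>0$, the clean example $z=c\theta^*-v$ is misclassified by every $\theta\in K$. Add any fixed number of copies of $\delta z$ to the dataset. As $\delta\to0$, their contribution to the summed loss tends to a constant in $C^k(K)$. The landscape is preserved, while the clean error throughout $K$ can be brought arbitrarily close to one.

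## 8. Conclusion and Outlook

For the $t$-logistic loss, the two local minima found by Ding et al. extend to arbitrary landscapes on a half-space. Random label noise of any positive rate below $1/2$ already produces them, and one flipped label already produces exponentially many minima.

The universality theorems describe the risk only on a prescribed compact set. They do not bound the sample size, the clean margin or the scale factor $a$. It remains open which landscapes occur when the features are bounded and the clean margin is bounded below.
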